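# Planting Undetectable Backdoors That Survive Arbitrary Gradient Training

Claude

*Autonomous unpublished manuscript*

## Abstract

A client who receives a trained neural network can read its weights and may even repeat the training. Goldwasser, Kim, Vaikuntanathan and Zamir (FOCS 2022) showed that such an audit can miss a backdoor when the model is built on one layer of frozen random features. They asked whether a backdoor of this kind can survive gradient descent, and whether it can be made non-replicable. We answer both questions with one construction, assuming the hardness of Learning With Errors.

We treat any network that begins with a polynomially wide ReLU layer with Gaussian weights and biases, followed by a much narrower layer and then by anything at all. Every parameter is trainable. The data, loss, step sizes and number of epochs are arbitrary. The optimizer may be SGD, Adam, adversarial training, or any other method that leaves a neuron alone until it receives a gradient.

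* The trainer alters only the initialization. No efficient auditor can notice, even given the data, the coins and every checkpoint.
* The key holder controls the input to the second layer. Under mild non-degeneracy conditions, it can choose the label of a fresh input by changing $d^{\varepsilon}$ of its $d$ pixels.
* Nobody else can find a new input on which the backdoored network departs from an honestly trained one, even after requesting backdoored inputs of their choice.

It follows that the robustness of these networks cannot be efficiently certified, including when they are in fact robust.

## 1 Introduction

Most users of a neural network did not train it. They rely on a provider with more hardware and more expertise, and they would like to check that the provider has kept no hidden control over the model.

Consider an insurer that commissions a network to assess photographs of damage. The insurer is unusually careful. It supplies the data and prescribes the architecture, the optimizer and a schedule of adversarial training. On delivery it collects the initial weights and all random coins, repeats the computation, and confirms every checkpoint. It then runs whatever tests it likes. Can the provider still sell claimants a few altered pixels that guarantee a payout?

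Goldwasser, Kim, Vaikuntanathan and Zamir [GKVZ22] made this question precise and gave two partial answers. Their first backdoor uses digital signatures. It works for every training algorithm and cannot be copied by an observer, but it is visible in the weights. Their second backdoor is invisible in the weights. However, it applies to particular random-feature algorithms that never train the hidden layer, and a single use reveals the key. They left three problems open [GKVZ22, Sections 2.2 and 2.3, Remark 6.1]:

1. Can an undetectable backdoor in the initialization persist through gradient descent?
2. Can a backdoor for a natural training algorithm be both white-box undetectable and non-replicable?
3. Do white-box undetectable backdoors exist for stronger learning methods, whose honest output can be robust?

### 1.1 Our Contributions in a Nutshell

We answer all three questions positively for networks with a wide first layer.

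**One backdoor for a whole class of training algorithms.** The construction works for every algorithm with one elementary property of back-propagation: a ReLU that never fires has no influence on training and is not updated, apart from weight decay. We assume nothing about convergence, stability, or how far the weights move. The later layers can have any depth and any form.

**White-box undetectability.** The backdoored model is the true output of the prescribed algorithm on the prescribed data. Only its initialization is special, and that initialization is indistinguishable from Gaussian.

**Non-replicability.** The backdoored network has an honestly distributed twin. Their hidden representations agree up to a small error on every input that does not carry a valid signature. On signed inputs they differ by a vector of the trainer's choosing. Thus the guarantee of the signature backdoor can be obtained from weights that look honestly trained.

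**Takeaways.** Neither longer training nor a robust training objective protects against a provider who chooses the initialization. In [GKVZ22], the obstacle to certifying robustness was conditional on finding an undetectable backdoor for the robust training algorithm in question. We supply that backdoor for the whole class at once.

## 2 Our Results and Techniques

### 2.1 Backdoors for Gradient-Based Training

An input has $d$ pixels, each an integer between $0$ and $Q$. The network is $h(x)=F(z(x))$, where
$$z(x)=Ax+a+\sum_{i=1}^m v_i\,\mathsf{ReLU}(\langle w_i,x\rangle+b_i)\in\mathbb R^k. \tag{1}$$
The affine term is optional, and $F$ is an arbitrary trainable model. Let $N$ bound the number of distinct inputs used in training. Call an input *novel* if it lies at constant relative distance from their convex hull. A fresh sample is novel whenever its pixels contain a constant amount of independent noise. Any input becomes novel after an arbitrarily small constant fraction of its pixels is randomized (Lemma 7.1).

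**Theorem 2.1 (Informal).** *Assume LWE, and let $m/k$ be a sufficiently large polynomial in $d$, $Q$ and $N$. Every gradient-based training algorithm has a white-box undetectable, non-replicable backdoor that alters only the initialization. By writing a signature into $d^\varepsilon$ pixels of a novel input, the key holder adds a large vector of its choice to $z$.*

Theorem 4.4 is the formal version. Section 7 turns control of $z$ into control of the prediction in two settings.

* If $F$ depends only on the direction of $z$, the key holder can select any label. This covers two-layer networks, deep ReLU networks with bias-free upper layers, and any $F$ that begins with layer normalization.
* For arbitrary $F$, if $k=o(d)$ and pixels have enough precision ($O(\log d)$ bits), the key holder can give an input approximately the representation of any other input.

### 2.2 Overview of the Construction

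**Neurons that training never sees.** Call a neuron *dormant* if it fires on no training input. With Gaussian biases, an $N^{-O(1)}$ fraction of the neurons are dormant. The trainer first runs the honest algorithm to completion. It then goes back to the initialization and exchanges some dormant neurons for other dormant neurons. The run from the new initialization has exactly the same losses and gradients, so no analysis of the dynamics is needed.

What remains is to sample neurons that look Gaussian, yet whose sum verifies a signature.

**Verification as a hidden linear system.** Pixels are nonnegative integers, so the equation $c+c'=1$ forces two pixels to be bits. Signature verification can therefore be written as a linear system modulo a prime. We augment this system so that noisy random combinations of its equations are pseudorandom. This gives a pseudorandom distribution on the torus whose Fourier coefficient at an input is close to $1$ if the input is signed, and is $0$ otherwise.

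**Reading a Fourier coefficient with a ReLU.** We store a sample from that distribution in the low-order digits of a neuron's incoming weights. The sign of its outgoing weights is correlated with a rapidly oscillating function of its bias. When we average over the bias, the oscillation cancels everywhere except at the kink of the ReLU. The surviving term is proportional to the Fourier coefficient. It is only inverse-polynomially large, but over $K$ neurons it grows like $K$, while the noise grows like $\sqrt K$.

**Contextualizing the construction.** The polynomial in the width condition has large degree, and we make no claim about networks of practical size. Our backdoor cannot be detected, but it can be removed by pruning all dormant neurons. It can also be prevented by a client who supplies the initialization and verifies the run.

We do not cover zero initial biases, leaky activations, batch normalization before the first ReLU, or optimizers that add noise to every weight. Some restriction of this kind is needed in a theorem that ignores the dynamics, since an algorithm that may rewrite every neuron can simply discard its initialization.

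### 2.3 Related Work

**Comparison to [GKVZ22].** We take from that work the threat model, the use of signatures as triggers, and the idea of hiding periodic structure in Gaussian coins. The last idea builds on Continuous LWE [BRST21]; see [GVV22] for reductions from LWE.

**Comparison to [BRV26].** Bogdanov, Rosen and Vafa backdoor deep networks whose first layer is a frozen, compressing Gaussian matrix and whose remaining layers are bi-Lipschitz. Their key produces distant inputs with unusually close outputs. Their undetectability is statistical, with vanishing but non-negligible advantage. Ours is computational, with negligible advantage. We freeze no layer, and our key produces nearby inputs with chosen outputs.

**Other white-box backdoors.** Kalavasis et al. [KKO+24] obtain undetectability and non-replicability when the honest pipeline itself applies indistinguishability obfuscation. Choudhary et al. [CPP+26] modify pretrained classifiers of practical size. Under a sparse PCA assumption, they bound the distinguishing advantage by $o(1)$ against a copy of the model with Gaussian noise added to its weights. The attack of Eggen et al. [ERGS26] is conjecturally undetectable. Removal of backdoors without detection is studied in [GSVV25].

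**Dormant neurons.** It is known that backdoor neurons which clean data does not activate resist fine-tuning, and that pruning counters them [LDG18]. Handcrafted attacks use related ideas [HCK22, CJH+24]. Those works do not make the planted neurons indistinguishable from honest ones. That fresh high-dimensional data falls outside the convex hull of the training set is discussed in [BPL21].

**Other ingredients.** Section 5 combines the standard encoding of circuits by 0/1 linear equations, Ajtai's hash function [Ajt96], and noisy low-rank matrices as in [GKPV10]. Its goal resembles that of lockable obfuscation [GKW17, WZ17]. Relating ReLUs to cosines through integration by parts is familiar from approximation theory [KB18].

## 3 Preliminaries

**Notation.** The dimension $d$ is also the security parameter and is assumed sufficiently large. All sizes and running times are polynomial in $d$. We treat real arithmetic and Gaussian sampling as exact. The standard normal density is $\varphi$, and $\mathbb T=\mathbb R/\mathbb Z$.

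A pixel vector $X\in\{0,\dots,Q\}^d$, where $Q\ge1$, enters the network as $x=X/(Q\sqrt d)$. We write $\mathcal X$ for the set of these inputs, and $\bar X=(1,X)\in\mathbb Z^{d+1}$ with coordinates indexed from $0$. All inputs lie in the box $\mathcal B=[0,1/\sqrt d]^d$, so their Euclidean norm $\|x\|$ is at most $1$. For $u\in\mathbb R^k$ we use the root-mean-square norm $|u|=\|u\|/\sqrt k$.

### 3.1 Cryptographic Assumptions

**Assumption 3.1 (LWE).** *For every constant $c$ there are a prime $q\le\mathrm{poly}(n)$, a bound $1\le\beta\le q/n^c$, and an efficiently samplable distribution $\chi$ on $\mathbb Z\cap[-\beta,\beta]$ with the following property. For uniform $s\in\{0,1\}^n$, any polynomial number of samples $(\alpha,\langle\alpha,s\rangle+e \bmod q)$, with $\alpha$ uniform in $\mathbb Z_q^n$ and $e\sim\chi$, are computationally indistinguishable from uniform.*

This follows from the worst-case quantum hardness of approximating GapSVP or SIVP within polynomial factors, which is the hypothesis used in [GKVZ22]. See [Reg09] for uniform secrets and [BLP+13, Mic18] for the passage to binary secrets. Conversely, adding $\langle\alpha,s'\rangle$ for a uniform $s'$ shows that the assumption also covers uniform secrets in $\mathbb Z_q^n$.

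LWE gives one-way functions, and hence *strongly unforgeable* signatures [Rom90, Gol04]. In such a scheme, an efficient adversary with the verification key and a signing oracle cannot produce a valid message–signature pair other than those the oracle returned.

### 3.2 Probability

We use two standard facts [Ver18].

**(F1) Bernstein's inequality.** Say that $Y$ has *scale* $a$ if $\mathbb E e^{|Y|/a}\le2$. A sum of at most $K$ independent variables of scale $a$ deviates from its mean by more than $t$ with probability at most
$$2\exp\big(-\Omega(\min\{t^2/(Ka^2),\,t/a\})\big).$$
By Jensen's inequality, conditioning on an event of probability $p$ multiplies the scale by $O(\log(2/p))$.

**(F2) Uniform convergence.** Intersections of at most $N$ halfspaces in $\mathbb R^{d+1}$ have VC dimension $O(dN\log 2N)$ [BEHW89]. So, except with probability $e^{-d}$, the frequency of every such set among $K$ i.i.d. points is within $O(\sqrt{dN\log(2N)/K})$ of its probability.

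We also need Gaussians with prescribed low-order digits. Fix $\Gamma\ge d$. For $\xi\in\mathbb T^d$, let $\mathcal N_\xi$ be the product distribution in which $w_j$ is supported on $(\xi_j+\mathbb Z)/\Gamma$, with probabilities proportional to $\varphi(w_j)$.

**Lemma 3.2.**
1. *If $\xi$ is uniform, then $w\sim\mathcal N_\xi$ is within total variation distance $e^{-\Omega(d)}$ of $\mathcal N(0,I_d)$.*
2. *For every $\xi$, the means of a $1$-Lipschitz function under $\mathcal N_\xi$ and $\mathcal N(0,I_d)$ differ by $O(d/\Gamma)$.*
3. *For every $\xi$ and $j$, we have $\mathbb E e^{w_j^2/4}=O(1)$.*

*Proof.* Poisson summation gives $Z(t):=\Gamma^{-1}\sum_{i\in\mathbb Z}\varphi((t+i)/\Gamma)=1\pm O(e^{-\Gamma^2})$. For uniform $\xi$, the coordinates of $w$ are independent with density $\varphi(t)/Z(\Gamma t)$. This proves part 1.

A Riemann sum of mesh $1/\Gamma$ for a function $U$ has error at most $\Gamma^{-1}\int|U'|$. Taking $U(t)=e^{t^2/4}\varphi(t)$ proves part 3. Taking $U=(f-f(0))\varphi$ gives error $O(1/\Gamma)$ for a $1$-Lipschitz function $f$ of one variable. Replacing one coordinate at a time proves part 2. ∎

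## 4 Defining Gradient-Based Training

A *neuron* $\theta=(w,b,v)$ computes $\theta(x)=v\,\mathsf{ReLU}(\langle w,x\rangle+b)$. The honest initialization $\Theta=(\theta_1,\dots,\theta_m)$ consists of independent samples from
$$\mu=\mathcal N(0,I_d)\otimes\mathcal N(0,1)\otimes\mathcal N(0,I_k/m).$$
Since inputs are divided by $\sqrt d$, this is the usual fan-in scaling of the weights.

Let $r$ collect everything else that training uses: the data, the other initial parameters, and the coins. It is independent of $\Theta$ and efficiently samplable. (If LWE holds against non-uniform adversaries, $r$ may be arbitrary.) The algorithm $\mathbf{Train}(\Theta;r)$ is deterministic and efficient. It returns a network of the form (1), together with the set $T\subset\mathcal B$ of inputs on which it evaluated the network, where $1\le|T|\le N$. The neurons that are *dormant* for $T$ form the open set
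$$P(T)=\{(w,b,v):\ \langle w,y\rangle+b<0\text{ for all }y\in T\}.$$

**Definition 4.1 (Gradient-based training).** $\mathbf{Train}$ is *gradient-based, with decay* $\omega\in(0,1]$, if the following hold in every run, for every $i$ with $\theta_i\in P(T)$.

* **(G1)** After training, neuron $i$ computes the function $\omega\,\theta_i(\cdot)$.
* **(G2)** Replacing the initial value $\theta_i$ by any other element of $P(T)$ changes neither $T$ nor any final parameter outside neuron $i$.

Without weight decay, $\omega=1$. The definition places no condition on how the other neurons or $F$ are trained.

**Lemma 4.2.** *Suppose each step of $\mathbf{Train}$ does the following.*

1. *It selects inputs in $\mathcal B$ using $r$ and earlier outputs and gradients, including gradients with respect to the input.*
2. *It back-propagates an arbitrary loss of the network's outputs.*
3. *It multiplies each layer's weights and biases by a prescribed factor in $(0,1]$.*
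4. *It adds an update computed from $r$ and the gradients so far. The update vanishes on any neuron whose gradients have all been zero.*

*Then $\mathbf{Train}$ is gradient-based.*

*Proof.* Let $T$ come from the original run, and compare that run with one in which $\theta_i\in P(T)$ is replaced by another element of $P(T)$. We show by induction that the runs agree outside neuron $i$, and that in both runs neuron $i$ has only been rescaled by the prescribed factors.

If this holds before a step, both runs select the same inputs, and these belong to $T$. In both runs neuron $i$ has a negative pre-activation on them. It therefore outputs zero, receives zero gradient, and contributes nothing to any other gradient. So the two updates coincide and vanish on neuron $i$. Finally, ReLU is positively homogeneous, so the rescalings multiply the neuron's function by a fixed $\omega$. ∎

The lemma covers SGD, momentum, Adagrad, RMSProp, Adam and AdamW, with any step sizes. It allows gradient clipping, dropout, data augmentation and gradient-based adversarial training. Augmented and adversarial inputs count towards $N$, but repeated passes over the same inputs do not.

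**Definition 4.3.** An input $x$ is *$\rho$-novel* if $\mathrm{dist}(x,\mathrm{conv}\,T)\ge\rho$. A *payload* is a function
$$H(x)=\sum_l u_l\cos(2\pi\langle f_l,\bar X\rangle),\qquad u_l\in\mathbb R^k,\quad f_l\in\mathbb T^{d+1},$$
with polynomially many terms. Its *weight* is $\sum_l|u_l|$.

A payload can be a constant vector. It can also read instructions from a few pixels, as in Section 7.

**Theorem 4.4 (Main theorem).** *Assume LWE and fix constants $\varepsilon,\rho\in(0,1)$. There is a constant $C=O(1/\rho^2)$ for which the following holds. Let $M\ge\max\{d,Q,N\}$, and let $\mathbf{Train}$ be gradient-based with*
$$\omega^2m\ \ge\ k\,M^{C}.$$
*Fix any efficient rule that selects, from $(\Theta,r)$, a payload $H$ of weight at most $M$.*

*Then there are efficient algorithms $\mathbf{Backdoor}$ and $\mathbf{Activate}$, where $\mathbf{Backdoor}(\Theta,r)$ returns an initialization $\tilde\Theta$ and a key $\mathsf{bk}$. The key determines a set $V\subseteq\mathcal X$ and a function $\lambda:\mathcal B\to[0,\infty)$. Let $z$ and $\tilde z$ be the maps (1) produced by $\mathbf{Train}(\Theta;r)$ and $\mathbf{Train}(\tilde\Theta;r)$.*

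1. ***White-box undetectability.*** *The pairs $(\tilde\Theta,r)$ and $(\Theta,r)$ are computationally indistinguishable. Hence so are the complete records of the two runs.*
2. ***Effect.*** *Except with negligible probability, the two runs produce the same $T$ and $F$, and*
$$\big|\tilde z(x)-z(x)-\mathbf 1_V(x)\,\lambda(x)\,H(x)\big|\le 1/M\qquad\text{for all }x\in\mathcal X.$$
*Moreover, $\lambda(x)\ge1$ for every $\rho$-novel $x$. The function $\lambda$ is at most $(2N)^C$, is $(2N)^C$-Lipschitz, and can be estimated from $\mathsf{bk}$ to any inverse-polynomial accuracy.*
3. ***Activation.*** *For some $t\le d^\varepsilon$ and every $x\in\mathcal X$, $\mathbf{Activate}(x;\mathsf{bk})$ overwrites the last $t$ pixels with values in $\{0,1\}$ and returns an element of $V$.*
4. ***Non-replicability.*** *An efficient adversary, given $\Theta,\tilde\Theta,r$ and oracle access to $\mathbf{Activate}(\cdot\,;\mathsf{bk})$, has negligible probability of finding an element of $V$ that the oracle did not return.*

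**Remark 4.5 (On non-replicability).** The definition in [GKVZ22] compares an adversary with a simulator. We use the direct guarantee behind their signature construction. By parts 2 and 4, nobody can find a new input on which the backdoored network departs from its honest twin by more than $1/M$. Wherever the twin is robust with that much slack, the only adversarial examples anyone can find are those issued by the key holder.

**Remark 4.6 (Training after delivery).** The two initializations will differ only in neurons that are inactive on all of $\mathrm{conv}\,T$. Further training as in Lemma 4.2, on inputs from that hull, therefore changes $\tilde z-z$ only by the additional decay factor.

## 5 Hiding Signature Verification in a Pseudorandom Distribution

This section contains all of the cryptography.

**Lemma 5.1.** *Assume LWE. For every $\varepsilon\in(0,1)$ and every polynomial $\Gamma\ge d$, one can efficiently generate a key that determines a set $V\subseteq\mathcal X$, an algorithm $\mathbf{Activate}$ as in Theorem 4.4(3), and an efficient sampler for a distribution $\Xi$ on $\mathbb T^{d+1}$, with the following properties.*

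1. *For a random secret key, polynomially many samples from $\Xi$ are indistinguishable from uniform.*
2. *For every key and every $x\in\mathcal X$,*
$$\Big|\,\mathbb E_{\xi\sim\Xi}\exp(2\pi i\langle\xi,\bar X\rangle)-\mathbf 1_V(x)\Big|\le1/\Gamma.$$
3. *Given the sampler and oracle access to $\mathbf{Activate}$, no efficient adversary finds an element of $V$ that the oracle did not return, except with negligible probability.*

*Proof.* Let $n=\lfloor d^\delta\rfloor$ for a constant $\delta>0$ chosen below. Take $q,\beta,\chi$ from Assumption 3.1 with $q\ge100\,\beta\,dQ\,\Gamma$. Generate signature keys $(\mathsf{vk},\mathsf{sk})$ with security parameter $n$. Write verification under $\mathsf{vk}$, for a message $h\in\{0,1\}^{n\lceil\log_2q\rceil}$ and a signature $\sigma$, as a NAND circuit whose size does not depend on the keys. Let $\mathrm{num}(h)\in\mathbb Z_q^n$ read $h$ as $n$ numbers in binary. This map is linear in the bits of $h$.

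*The linear system.* Divide the coordinates of $\bar X$ into
$$c_0=1,\qquad Y\in\mathbb Z^{d-t},\qquad c_1,\dots,c_J\in\mathbb Z,\qquad Z_0,\dots,Z_J\in\mathbb Z^n.$$
The *control pixels* $c_1,\dots,c_J$ consist of one pixel for each bit of $h$ and $\sigma$, an output pixel and a slack pixel for each gate, and a complement for each of these. Then $t=J+(J+1)n\le n^{O(1)}$, with an exponent that depends only on the signature scheme. Choose $\delta$ so that $t\le d^\varepsilon$.

Sample a uniform matrix $S\in\mathbb Z_q^{n\times(d-t)}$ and uniform *passwords* $\pi_0,\dots,\pi_J\in\{0,1\}^n$. Impose the following equations modulo $q$.

* **(a)** $c+c'=1$ for each complementary pair.
* **(b)** $c_{\rm left}+c_{\rm right}+2c_{\rm out}-c_{\rm slack}=2$ for each gate, and the circuit's output equals $1$.
* **(c)** $SY-\mathrm{num}(h)=0$.
* **(d)** $c_j\pi_j-Z_j=0$ for $j=0,\dots,J$.

Expressing constants through $c_0$, write the system as $W\bar X=0$. Let $V$ be its set of solutions in $\mathcal X$.

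Pixels lie in $\{0,\dots,Q\}$ and $q>2Q+5$. So (a) forces all control pixels to be bits, and (b) and (d) then hold over the integers. For given input bits, the gate equation has exactly one solution in bits, and in it $c_{\rm out}$ is the NAND of the inputs. Thus the elements of $V$ correspond one-to-one to the triples $(Y,h,\sigma)$ in which $SY=\mathrm{num}(h)$ and $\sigma$ is a valid signature on $h$.

$\mathbf{Activate}$ keeps $Y$, takes $h$ to be the binary representation of $SY$, signs $h$, and fills in the remaining pixels.

*The distribution.* Draw a uniform vector $\alpha$ over $\mathbb Z_q$ with one entry per equation, a vector $e\sim\chi^{d+1}$, and a uniform $e'\in[0,1)^{d+1}$. Output
$$\xi=(W^{\top}\alpha+e+e')/q \bmod 1.$$

*Fourier coefficients.* The mean of $\exp(2\pi i\,\alpha^{\top}W\bar X/q)$ is exactly $\mathbf 1_V(x)$. The independent factor $\exp(2\pi i\langle e+e',\bar X\rangle/q)$ is always within $2\pi(\beta+1)(dQ+1)/q\le1/\Gamma$ of $1$. This proves part 2.

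*Pseudorandomness.* It suffices to show that samples of $W^{\top}\alpha+e$ look uniform over $\mathbb Z_q^{d+1}$. Let $\alpha_*\in\mathbb Z_q^n$ be the part of $\alpha$ that multiplies (c), and let $\alpha_j\in\mathbb Z_q^n$ be the part that multiplies the $j$-th block of (d). The entries of a sample are as follows.

| Position | Value |
|---|---|
| $Y_i$ | $\langle\alpha_*,S_i\rangle+\text{noise}$ |
| $Z_j$ | $-\alpha_j+\text{noise}$ |
| $c_j$ | $\langle\alpha_j,\pi_j\rangle+\text{noise}+o_j$ |

Here $S_i$ is a column of $S$. The offset $o_j$ depends only on $\mathsf{vk}$ and the multipliers of (a)–(c).

The password $\pi_j$ occurs only in the entry at $c_j$. By LWE with secret $\pi_j$, we may replace $\langle\alpha_j,\pi_j\rangle+\text{noise}$ by a fresh uniform value in every sample. Do this for $j=0,\dots,J$ in turn. The entries at all $c_j$ and $Z_j$ are now uniform and independent of the entries at $Y$. Then use LWE with secret $S_i$ to replace the entries at $Y_i$, one $i$ at a time. There are polynomially many hybrids, so part 1 follows.

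*Unforgeability.* Suppose an adversary finds a new element of $V$, with triple $(Y,h,\sigma)$. If $(h,\sigma)$ appeared in no oracle answer, it is a forgery. The sampler does not use $\mathsf{sk}$, so a forger with a signing oracle can simulate the experiment. This case therefore has negligible probability.

Otherwise some answer had triple $(Y',h,\sigma)$ with $Y'\neq Y$. Then $\Delta=Y-Y'$ is nonzero modulo $q$, has entries in $[-Q,Q]$, and satisfies $S\Delta=0$. The experiment can be simulated for a given uniform $S$, and such a $\Delta$ breaks LWE. Indeed, $\langle\Delta,S^{\top}s+e\rangle=\langle\Delta,e\rangle$ has magnitude at most $dQ\beta\le q/100$, whereas the inner product of $\Delta$ with a uniform vector is uniform. This proves part 3. ∎

## 6 Planting the Backdoor in Dormant Neurons

### 6.1 Dormant Neurons Are Plentiful and Can Be Redrawn

Fix $K\le m$. For a run of $\mathbf{Train}$, let $I=\{i\le K:\theta_i\in P(T)\}$.

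**Lemma 6.1.** *Conditioned on $r$, $T$, $I$ and the initial neurons outside $I$, the neurons $(\theta_i)_{i\in I}$ are independent samples from $\mu$ conditioned on $P(T)$. In particular, redrawing them from that distribution preserves the law of $(\Theta,r)$.*

*Proof.* Fix $r$, a set $I_0\subseteq[K]$, and the neurons outside $I_0$. Let $\mathcal S$ be the set of values of $(\theta_i)_{i\in I_0}$ for which $I=I_0$.

A point of $\mathcal S$ that produces the set $T$ lies in $P(T)^{I_0}$. By repeated use of (G2), every point of $P(T)^{I_0}$ produces the same $T$, and hence the same $I$. So $\mathcal S$ is a disjoint union of sets $P(T)^{I_0}$, one for each $T$ that occurs. These sets are open and nonempty, so there are countably many. Conditioning $\mu^{I_0}$ on one of them gives the stated product distribution. ∎

Fix an efficiently computable function $\mathrm{step}:\mathbb R\to[0,1]$ with three bounded continuous derivatives, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Given $T$, put
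$$\mathrm{top}(w)=\max_{y\in T}\langle w,y\rangle,\qquad \kappa(w,b)=\mathrm{step}(-b-\mathrm{top}(w)).$$
The cutoff $\kappa$ vanishes outside $P(T)$. The density of dormant neurons whose kink passes through $x$ is measured by
$$\psi_x(w)=\kappa(w,-\langle w,x\rangle)\,\varphi(\langle w,x\rangle),\qquad g(x)=\mathbb E_{w\sim\mathcal N(0,I_d)}\,\psi_x(w).$$
Since $\mathrm{top}$ is $1$-Lipschitz, $\psi_x$ is $O(1)$-Lipschitz in $w$. Also $|\psi_x(w)-\psi_{x'}(w)|=O(|\langle w,x-x'\rangle|)$, so $g$ is $O(1)$-Lipschitz. Both functions take values in $[0,1]$.

**Lemma 6.2.** *There is $g_0=(2N)^{-O(1/\rho^2)}\le1$ such that, for every $T$, we have $\mu(P(T))\ge g_0$, and $g(x)\ge g_0$ for every $\rho$-novel $x\in\mathcal B$.*

*Proof.* Let $B=\sqrt{2\ln(4N+4)}$. By a union bound, any $N+1$ centered Gaussians of variance at most $1$ all lie in $[-B,B]$ with probability at least $1/2$. Applying this to the values $\langle w,y\rangle$, and requiring $b\in(-B-1,-B)$, gives $\mu(P(T))\ge\varphi(B+1)/2$.

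If $x$ is $\rho$-novel, there is a unit vector $u$ with $\langle u,x-y\rangle\ge\rho$ for all $y\in T$. Write $w=su+w'$ with $w'\perp u$. With probability at least $1/2$, we have $|\langle w',y\rangle|\le B$ for all $y\in T\cup\{x\}$. Let $s_0=(2B+1)/\rho$. Independently of $w'$, we have $s\in[s_0,s_0+1]$ with probability at least $\varphi(s_0+1)$.

When both events occur,
$$\langle w,x\rangle-\mathrm{top}(w)\ge s_0\rho-2B=1\qquad\text{and}\qquad|\langle w,x\rangle|\le s_0+1+B.$$
Hence $g(x)\ge\varphi(s_0+1)\,\varphi(s_0+1+B)/2$. Since $B^2=O(\log 2N)$, both bounds have the claimed form. ∎

### 6.2 Sampling a Backdoored Neuron

Set
$$\Gamma=\frac{dM^3}{g_0^3},\qquad \gamma=\Gamma Q\sqrt d,\qquad c_*=\frac{\sqrt{2/\pi}}{(2\pi\gamma)^2M\sqrt{km}}.$$
We may assume that $H$ has weight exactly $M$, by adding two terms that cancel.

**Algorithm 1: $\mathbf{Neuron}(\xi;T,H)$, for $\xi\in\mathbb T^{d+1}$.**

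1. Choose an index $l$ with probability $|u_l|/M$, and let $\xi'=\xi+f_l$.
2. Draw $w\sim\mathcal N_{(\xi'_1,\dots,\xi'_d)}$, $b\sim\mathcal N(0,1)$ and $\zeta\sim\mathcal N(0,I_k)$ independently.
3. Draw $\tau\in\{-1,1\}$ with mean $-\kappa(w,b)\cos(2\pi(\gamma b-\xi'_0))$.
4. Return $(w,b,v)$, where $v=\tau\,\mathrm{sgn}(\langle\zeta,u_l\rangle)\,\zeta/\sqrt m$.

**Lemma 6.3.** *If $\xi$ is uniform, then for all $T$ and $H$ the output of Algorithm 1 is within total variation distance $e^{-\Omega(d)}$ of $\mu$.*

*Proof.* The vector $\xi'$ is uniform and independent of $l$, so Lemma 3.2(1) applies to $w$. The coordinate $\xi'_0$ is uniform and independent of $(l,w,b,\zeta)$. Hence $\tau$ is an unbiased sign independent of these variables, and so is $\tau\,\mathrm{sgn}(\langle\zeta,u_l\rangle)$. It follows that $v\sim\mathcal N(0,I_k/m)$ independently of $(w,b)$. ∎

Let $\nu$ be the output distribution when $\xi$ is drawn from the distribution $\Xi$ of Lemma 5.1.

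**Lemma 6.4.** *For every key, $T$ and $H$, we have $\nu(P(T))\ge g_0/2$. Moreover, for every $x\in\mathcal X$,*
$$\Big|\,\mathbb E_{\theta\sim\nu}\big[\theta(x)\mathbf 1_{P(T)}(\theta)\big]-c_*\,\mathbf 1_V(x)\,g(x)\,H(x)\Big|=O(c_*Md/\Gamma).$$

*Proof.* Given $w$, the probability of dormancy is $\Pr[b<-\mathrm{top}(w)]$, which is a $1$-Lipschitz function of $w$. Lemmas 3.2(2) and 6.2 give $\nu(P(T))\ge g_0-O(d/\Gamma)\ge g_0/2$.

For the second claim we average over $\zeta$, $b$, $w$ and $\xi$, in that order.

*The outgoing weights.* We have $\mathbb E[\mathrm{sgn}(\langle\zeta,u_l\rangle)\zeta]=\sqrt{2/\pi}\,u_l/(\sqrt k\,|u_l|)$. Writing $s=\langle w,x\rangle$, we get
$$\mathbb E\big[\theta(x)\mathbf 1_{P(T)}\big]=\frac{\sqrt{2/\pi}}{M\sqrt{km}}\sum_l u_l\;\mathbb E\big[\tau\,\mathsf{ReLU}(s+b)\mid l\big]. \tag{2}$$
The indicator disappears on the right because $\tau$ has conditional mean zero outside $P(T)$.

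*The bias.* Fix $l$, $\xi'$ and $w$, and let $U(b)=(s+b)\,\kappa(w,b)\,\varphi(b)$. Then $U(-s)=0$ and $U'(-s)=\psi_x(w)$. Two integrations by parts give
$$\begin{aligned}
\mathbb E\big[\tau\,\mathsf{ReLU}(s+b)\mid l,\xi',w\big]
&=-\int_{-s}^\infty U(b)\cos(2\pi(\gamma b-\xi_0'))\,db\\
&=\frac1{(2\pi\gamma)^2}\Big[\psi_x(w)\cos(2\pi(\gamma s+\xi_0'))+\int_{-s}^\infty U''(b)\cos(2\pi(\gamma b-\xi_0'))\,db\Big].
\end{aligned}$$
A third integration by parts bounds the last integral by
$$\frac{|U''(-s)|+\int|U'''|}{2\pi\gamma}=O\Big(\frac{1+|s|}{\gamma}\Big).$$

*The incoming weights.* The pixels are integers, and $\Gamma w_j\equiv\xi'_j \pmod 1$. Therefore
$$\gamma s+\xi_0'=\Gamma\langle w,X\rangle+\xi_0'\equiv\langle\xi',\bar X\rangle\pmod 1.$$
So the cosine in the main term is determined by $\xi'$. By Lemma 3.2, conditionally on $l$ and $\xi'$, we have $\mathbb E\psi_x(w)=g(x)\pm O(d/\Gamma)$ and $\mathbb E|s|=O(\sqrt d)$. The bracket thus has conditional mean
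$$g(x)\cos(2\pi\langle\xi',\bar X\rangle)\pm O(d/\Gamma).$$

*The hidden sample.* Recall that $\xi'=\xi+f_l$. By Lemma 5.1(2), the mean of this cosine over $\xi$ is $\mathbf 1_V(x)\cos(2\pi\langle f_l,\bar X\rangle)\pm1/\Gamma$. Substituting into (2) and using $\sum_l|u_l|=M$ completes the proof. ∎

### 6.3 Proof of the Main Theorem

Let $K=\lceil2/(\omega c_*g_0^2)\rceil$. By the choice of parameters,
$$M^6/g_0^6\ \le\ K\ \le\ M^{C'}\sqrt{km}/\omega$$
for some $C'=O(1/\rho^2)$. Taking $C\ge2C'+20$ in the width condition ensures $K\le m/M^{10}$.

**Algorithm 2: $\mathbf{Backdoor}(\Theta,r)$.**

1. Run $\mathbf{Train}(\Theta;r)$, and compute $T$, $I$ and the payload $H$.
2. Generate a key by Lemma 5.1 and draw $\lceil4dK/g_0\rceil$ samples from $\Xi$. Apply Algorithm 1 to each.
3. Form $\tilde\Theta$ by replacing the neurons indexed by $I$ with the first $|I|$ outputs that lie in $P(T)$. If there are too few, let $\tilde\Theta=\Theta$.
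4. Return $\tilde\Theta$ and $\mathsf{bk}=(\text{key},T,H,I)$.

Each output is dormant with probability at least $g_0/2$, so step 3 runs short with probability $e^{-\Omega(d)}$.

*Proof of Theorem 4.4.*

*Undetectability.* The pair $(\tilde\Theta,r)$ is computed efficiently, and it depends on the key only through the samples from $\Xi$. By Lemma 5.1(1), we may replace those samples by uniform ones. By Lemma 6.3, the candidate neurons are then statistically close to i.i.d. samples from $\mu$ that are independent of $(\Theta,r)$. Up to negligible error, step 3 then redraws the neurons in $I$ from $\mu$ conditioned on $P(T)$. By Lemma 6.1, the result has the law of $(\Theta,r)$.

*Activation and non-replicability.* Both follow from Lemma 5.1. An adversary who has the sampler for $\Xi$ can generate $(\Theta,\tilde\Theta,r)$ by itself.

*Effect.* By (G2), the two runs agree outside the replaced neurons. By (G1),
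$$\tilde z(x)-z(x)=\omega\sum_{i\in I}\tilde\theta_i(x)-\omega\sum_{i\in I}\theta_i(x). \tag{3}$$

We first bound $|I|$. The set $P(T)$ is an intersection of at most $N$ halfspaces in $(w,b)$. Fact (F2) holds for all such sets simultaneously, so it applies even though $T$ may depend on $\Theta$. Together with $K\ge M^6/g_0^6$ and Lemma 6.2, it gives $Kg_0/2\le|I|\le K$, except with negligible probability.

Let $p=\nu(P(T))\in[g_0/2,1]$, and define
$$\lambda(x)=\lambda_0\,g(x),\qquad \lambda_0=\omega c_*|I|/p.$$
The choice of $K$ gives $1/g_0\le\lambda_0\le8/g_0^3$. So $\lambda\ge1$ on $\rho$-novel inputs, by Lemma 6.2. The maximum and the Lipschitz constant of $\lambda$ are $O(g_0^{-3})$, which is at most $(2N)^C$ for a suitable $C=O(1/\rho^2)$. Both $g(x)$ and $p$ can be estimated by sampling.

Next we compute the means of the two terms in (3). Conditioned on $(\Theta,r)$, the key and the success of step 3, the new neurons are i.i.d. from $\nu$ conditioned on $P(T)$. By Lemma 6.4, the first term has mean $\mathbf 1_V(x)\lambda(x)H(x)$, up to an error of
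$$O(\lambda_0Md/\Gamma)=O(1/M^2).$$
Under the conditioning of Lemma 6.1, the old neurons are i.i.d. from $\mu$ conditioned on $P(T)$. The second term then has mean zero, because $v$ is centered and independent of $(w,b)$.

It remains to show that both sums concentrate. Under either $\mu$ or $\nu$, a coordinate of $\sqrt m\,\theta(x)$ is bounded by the absolute value of a standard Gaussian times $\|w\|+|b|$. By Lemma 3.2(3), this product has scale $O(\sqrt d)$. After conditioning on $P(T)$, it has scale $O(\sqrt d\log M)=O(M)$. By (F1), a given coordinate of either sum deviates from its mean by more than $1/(4M)$ with probability at most
$$2\exp\Big(-\Omega\Big(\min\Big\{\frac m{KM^4},\frac{\sqrt m}{M^2}\Big\}\Big)\Big)\le 2e^{-\Omega(M^3)}.$$
There are $k(Q+1)^d=e^{O(M\log M)}$ pairs of a coordinate and an input, so a union bound covers all of them. The total error in (3) is at most $1/(2M)+O(1/M^2)\le1/M$. ∎

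## 7 From Hidden Representations to Predictions

### 7.1 Which Inputs Are Novel?

**Lemma 7.1.** *Fix $T$. Let $x\in\mathcal B$ have independent coordinates and total variance $\mathbb E\|x-\mathbb Ex\|^2\ge s$, for a constant $s>0$. Then $x$ is $(s/2)$-novel with probability $1-e^{-\Omega(d)}$.*

*Proof.* Let $u=x-\mathbb Ex$. For $y\in T$,
$$\langle u,x-y\rangle=\|u\|^2+\langle u,\mathbb Ex-y\rangle.$$
This is a sum of $d$ independent terms of magnitude at most $1/d$, and its mean is at least $s$. By Hoeffding's inequality and a union bound, it is at least $s/2$ for all $y\in T$ with the stated probability. The inequality extends to $\mathrm{conv}\,T$ by linearity, and $\|u\|\le1$. ∎

The lemma applies to a fresh sample from any mixture of such product distributions. It also applies to *every* input, including a training point, once $\lceil4sd\rceil$ of its pixels are set independently to $0$ or $Q$ with equal probability. Here $s$ may be an arbitrarily small constant.

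### 7.2 Choosing the Label

Suppose $F$ returns a label in $\{1,\dots,L\}$, where $2\le L\le d^\varepsilon$, and satisfies $F(cu)=F(u)$ for all $c>0$. For $\Lambda\ge1$, call the honest run *$\Lambda$-regular* if both of the following hold.

* $|z(x)|\le\Lambda$ for all $x\in\mathcal X$.
* For each label $y$, the trainer can efficiently compute a vector $u_y$ with $|u_y|=1$ such that $F(u)=y$ whenever $|u-u_y|\le1/\Lambda$.

The first condition says that activations have not exploded. The second holds if each label is given to some training input with an inverse-polynomial margin.

**Corollary 7.2.** *Suppose the hypotheses of Theorem 4.4 hold with $M\ge2\Lambda^2d$. There is a choice of payload for which, except with negligible probability, the following holds whenever the honest run is $\Lambda$-regular. Given any $2\rho$-novel $x\in\mathcal X$ and any label $y$, the key holder can change at most $2d^\varepsilon$ pixels of $x$ so that the backdoored network outputs $y$.*

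*Proof.* Use the payload
$$H(x)=\Lambda^2\sum_{j=1}^Lu_j\,(1-\cos(\pi X_j)),$$
which has weight $2\Lambda^2L\le M$. Set pixel $y$ to $1$, set the rest of the first $L$ pixels to $0$, and apply $\mathbf{Activate}$. The result $x'$ is within distance $\sqrt{2d^{\varepsilon-1}}=o(1)$ of $x$, so it is $\rho$-novel and $\lambda(x')\ge1$. By Theorem 4.4,
$$|\tilde z(x')-2\Lambda^2\lambda(x')u_y|\le\Lambda+1/M\le2\Lambda.$$
Dividing $\tilde z(x')$ by $2\Lambda^2\lambda(x')$ gives a vector within $1/\Lambda$ of $u_y$, so $F(\tilde z(x'))=y$. ∎

### 7.3 Impersonating Another Input

When pixels have enough precision, the key holder can set $z$ accurately, and no assumption on $F$ is needed.

**Corollary 7.3.** *Let $k=o(d)$, $\Lambda\ge1$, $\eta\in(0,1)$ and $R=\lceil(2N)^C\Lambda d/\eta\rceil$. Suppose $Q\ge R^2$, and that the hypotheses of Theorem 4.4 hold with $M=Q$. There is a choice of payload for which, except with negligible probability, the following holds whenever the honest $z$ is bounded by $\Lambda$ and $\Lambda$-Lipschitz on $\mathcal X$. Given any $2\rho$-novel $x\in\mathcal X$ and any $x^*\in\mathcal X$, the key holder can change at most $k+d^\varepsilon$ pixels of $x$ to obtain $x'$ with*
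$$|\tilde z(x')-z(x^*)|\le\eta.$$

*Proof.* Let the $j$-th coordinate of $H(x)$ be $2\Lambda\sqrt k\cos(\pi X_j/R)$, for $j\le k$. This payload has weight $2\Lambda k\le M$.

Obtain $x^\circ$ from $x$ by setting the first $k$ and the last $t$ pixels to zero. This moves $x$ by $o(1)$, so $x^\circ$ is $\rho$-novel. Compute an estimate $\hat\lambda\ge1$ within $1/R$ of $\lambda(x^\circ)$. Every coordinate of $u=z(x^*)-z(x^\circ)$ has magnitude at most $2\Lambda\sqrt k$. We can therefore choose $X_1,\dots,X_k\in\{0,\dots,R\}$ with
$$\big|\cos(\pi X_j/R)-u_j/(2\Lambda\sqrt k\,\hat\lambda)\big|\le\pi/R.$$

Write these pixels into $x^\circ$ and apply $\mathbf{Activate}$ to obtain $x'$. Then $\|x'-x^\circ\|\le R/Q\le1/R$, and
$$|\tilde z(x')-z(x^*)|\le\frac1M+|z(x')-z(x^\circ)|+|\lambda(x')-\hat\lambda|\,|H(x')|+|\hat\lambda H(x')-u|.$$
Each term is $O((2N)^C\Lambda\sqrt k/R)=O(\eta/\sqrt d)$, so the sum is at most $\eta$. ∎

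### 7.4 Robustness Cannot Be Certified

A *certifier* receives the full record of a training run and an input $x$. It is *sound* if it accepts only when no change to at most $2d^\varepsilon$ pixels of $x$ alters the prediction.

**Corollary 7.4.** *In the setting of Corollary 7.2, suppose that with overwhelming probability the honest run is $\Lambda$-regular and an efficiently sampled fresh input $x$ is $2\rho$-novel. Then every efficient sound certifier accepts the honestly trained network at $x$ with only negligible probability.*

*Proof.* By Corollary 7.2 and soundness, the certifier accepts the backdoored run with negligible probability. By Theorem 4.4(1), its acceptance probability on the honest run differs negligibly. ∎

The honest network may nevertheless be very robust, as a simple example shows.

**Example 7.5.** Let $Q=k=1$ and $F=\mathrm{sgn}$, with no affine term in (1). Let $x_+$ have its first $d/2$ pixels on and the rest off, and let $x_-$ be its complement. A sample with label $\pm1$ is $x_\pm$ with each pixel flipped independently with a small constant probability $s$. With overwhelming probability it lies within $2\sqrt s$ of $x_\pm$. On a balanced training set, take one gradient step of size $d/m$ on the outgoing weights, with loss $-\frac1N\sum_jy_jz(x_j)$.

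Regard $\Phi_x=\mathsf{ReLU}(\langle w,x\rangle+b)$ as an element of $L^2(\mu)$. By (F1) and a union bound, with overwhelming probability,
$$z(x)/d=\frac1N\sum_jy_j\langle\Phi_{x_j},\Phi_x\rangle+o(1)\qquad\text{uniformly on }\mathcal X.$$
The map $x\mapsto\Phi_x$ is $1$-Lipschitz and has norm at most $\sqrt2$. The vectors $\Phi_{x_+}$ and $\Phi_{x_-}$ have equal norms, and their distance $\Delta$ is a positive absolute constant. Hence
$$z(x)/d=\pm\Delta^2/4+O(\sqrt s)+o(1)\qquad\text{whenever }\|x-x_\pm\|\le3\sqrt s.$$

For small $s$, the honest network therefore classifies a fresh sample correctly even after *any* $sd$ of its pixels are changed. The run is $3d$-regular, and fresh samples are novel by Lemma 7.1. So there is an indistinguishable network whose prediction the key holder can reverse with $2d^\varepsilon$ pixels. Without the key, an efficient adversary still cannot find a new misclassified input within $sd$ pixels of a fresh sample.
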